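# Characterizing Cardinality-Free Risk Bounds for Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for structured prediction with a general loss typically contain the logarithm of the label set cardinality. We characterize when this term can be removed. The setting is minimax: losses lie in $[0,1]$, feature maps are worst case, and learners may be improper, randomized and inefficient.

For the excess task risk, we associate a *clipping gap* $\Delta(k)$ with every loss. Over classes learnable from $d$ noiseless examples, the minimax excess risk reaches the level $\Delta(k)$ at about $d\log k$ examples. For large $k$, our bounds match up to a factor two and an additive tolerance in the risk, and up to $\log\log k$ and tolerance-dependent factors in the sample size. A family of losses therefore admits a cardinality-free bound if and only if its clipping gaps vanish uniformly. For metric losses, we determine the coefficient of $1/n$ in multiplicative oracle inequalities, up to logarithms of $n$ and any fixed slack in the multiplier. For Lipschitz surrogates and linear scores in a Euclidean ball, we show that one type of configuration is the only obstruction, provided that constant predictions can be learned online at a cardinality-free rate.

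## 1 Introduction

The outputs of tagging, parsing and segmentation systems range over exponentially large sets. A basic question is whether the size of such a set must affect the number of examples needed for learning.

Existing answers fall into three groups.

- **Margin bounds.** Collins [6] obtained a logarithmic dependence on the number of candidate outputs. For general losses and factor graphs, Cortes et al. [7] obtained a square-root dependence on the number of labels per factor. Mustafa et al. [14] and Li and Liu [12] made it logarithmic. They also removed it in special cases, using convexity of the surrogate [14] or small supremum-norm covering numbers [12].
- **The 0–1 loss.** Here no dependence on the label set is needed [4, 9, 10], although empirical risk minimizers can suffer from one [8, 9].
- **General task losses.** Hopkins et al. [11] reduce agnostic to realizable learning on finite label sets, at a cost depending on the cardinality. They also show that the two notions can differ for more general losses. Bello et al. [2] give minimax lower bounds for the Hamming loss with binary variables.

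Li and Liu [12] ask whether the label set cardinality can disappear from the bounds, and whether this is compatible with a rate of order $1/n$. To our knowledge, no necessary and sufficient condition was known. We study three questions.

(1.) For which losses can a learner approach the best task risk in a class without paying for the number of labels? What replaces that number in general?

(2.) What is the price of a rate of order $1/n$ when the best task risk may be multiplied by a constant?

(3.) Which surrogate risks can serve as benchmarks in a cardinality-free bound?

Theorem 1 answers (1) for every bounded loss. Roughly, what matters is the number of predictions that earn partial credit on a single output. Theorem 2 answers (2) for every metric loss. Theorem 3 answers (3) for bounded Lipschitz surrogates and Euclidean-norm-bounded linear scores. Its exact form requires a condition on the task loss, which the Hamming loss satisfies. All results concern expected risk and worst-case features.

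Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. The appendices contain all proofs.

## 2 Preliminaries

**Notations.** Let $\mathcal Y$ be a finite set of outputs and $\mathcal A$ a finite set of predictions. Usually $\mathcal A=\mathcal Y$. A loss is any map $L:\mathcal A\times\mathcal Y\to[0,1]$. For distributions $q$ on $\mathcal A$ and $\pi$ on $\mathcal Y$, write
$$L(q,y)=\mathbb E_{a\sim q}L(a,y),\qquad B(\pi)=\min_{a}\mathbb E_{y\sim\pi}L(a,y).$$
The letters $C,c$ denote positive universal constants. To avoid measurability issues, all distributions have countable support.

**Factor graphs and scoring functions.** A linear scoring function assigns to $x$ the vector $f_w(x)=(\langle w,\Psi(x,a)\rangle)_{a\in\mathcal A}$, where we normalize $\|\Psi(x,a)\|_2\le1$. In a factor graph model, $\Psi$ is a sum of factor features. Our upper bounds use only this sum, so they hold for every factor graph. Our lower bounds choose $\Psi$ freely, which corresponds to one factor joining all variables.

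**Hypothesis classes.** As in [1], a hypothesis may be undefined at some inputs. It then returns $\star$, and $L(\star,y)=1$.

**Definition 1.** A class $\mathcal H$ of maps $\mathcal X\to\mathcal A\cup\{\star\}$ is *$d$-learnable* if some rule $\mathsf W$, mapping multisets of $d$ labeled inputs to predictors $\mathcal X\to\mathcal A$, has the following property. For every $h\in\mathcal H$ and every distribution on $\{x:h(x)\ne\star\}$, its expected 0–1 error after $d$ independent examples labeled by $h$ is at most $1/3$.

In the following standard examples, $d$ does not depend on $|\mathcal A|$.

- Linear argmax predictors with $N$ parameters, returning $\star$ at ties, have $d=O(N)$ [9].
- Linear argmax predictors with $\|w\|_2\le\Lambda$, returning $\star$ unless the top score leads by $\rho$, have $d=O(1+\Lambda^2/\rho^2)$ [9].
- For any class of everywhere-defined predictors, $d$ is bounded in terms of its Daniely–Shalev-Shwartz dimension [4].

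**Learning.** A learner receives $n$ independent examples from a distribution $P$ on $\mathcal X\times\mathcal Y$. It returns a possibly randomized predictor $\hat h$, which need not lie in $\mathcal H$. Put $R(h)=\mathbb E L(h(x),y)$, $R^*=\inf_{h\in\mathcal H}R(h)$, and
$$\mathcal E_n(L,d)=\sup_{d\text{-learnable }\mathcal H}\ \inf_{\hat h}\ \sup_P\ \big[\mathbb E R(\hat h)-R^*\big].$$
The class of all predictors on a single input shows that $\mathcal E_n\ge0$. For a family of losses with label sets of arbitrary sizes, a bound is *cardinality-free* if it tends to zero with $n$ uniformly over the family.

## 3 Main Results

### 3.1 Task Loss Dependent Case

**Definition 2 (Clipping gap).** Let $L_k(y)$ be the $(k+1)$-th smallest of the numbers $L(a,y)$, $a\in\mathcal A$. Set $L_k(y)=1$ if $k\ge|\mathcal A|$. Define
$$\Delta_L(k)=\max_{a\in\mathcal A}\max_\pi\Big[B(\pi)-\mathbb E_{y\sim\pi}\min\{L(a,y),L_k(y)\}\Big].$$

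The gap is nonnegative, nonincreasing in $k$, and zero for $k\ge|\mathcal A|$. By the minimax theorem, it is the least number such that every prediction $a$ has a randomized substitute $q_a$ with
$$L(q_a,y)\le\min\{L(a,y),L_k(y)\}+\Delta_L(k)\qquad\text{for all }y.\tag{1}$$

**Theorem 1.** *Let $L$ be any loss, $d\ge3$, $k\ge1$ and $0<\epsilon\le1/4$.*

*1) If $n\ge C\,d\,\epsilon^{-2}\ln(1/\epsilon)\ln(k/\epsilon)$, then*
$$\mathcal E_n(L,d)\le\Delta_L(k)+\epsilon.$$

*2) If $\ln k\ge C\ln^2(1/\epsilon)$ and $n\le c\,d\ln k/\ln(\epsilon^{-1}\ln k)$, then*
$$\mathcal E_n(L,d)\ge\tfrac12\Delta_L(k)-\epsilon.$$

*With $D=\lfloor d/3\rfloor$, this lower bound holds for a linear class with $2D+1$ parameters. It also holds for a linear class with margin $1$ and norm bound $\sqrt{4D+1}$.*

**Corollary 1.** *For any family $\mathcal L$ of losses, the following are equivalent.*

1. *$\sup_{L\in\mathcal L}\Delta_L(k)\to0$ as $k\to\infty$.*
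2. *For every $d\ge3$, $\sup_{L\in\mathcal L}\mathcal E_n(L,d)\to0$ as $n\to\infty$.*
3. *The minimax excess risk of three-parameter linear classes tends to zero, uniformly over $\mathcal L$ and over feature maps.*

**Remark 1 [Sketch of Theorem 1.]** The least $k$ with a small clipping gap acts as the effective number of labels. It depends only on the loss. The lower bound applies to every learner, whereas the logarithmic lower bounds of [8, 9] concern empirical risk minimization. It is compatible with the finite-dimensional bound of [12], whose benchmark is a Lipschitz surrogate risk.

**Application 1.** Suppose that, for each output $y$, at most $k$ predictions have loss below $\max_aL(a,y)$. Then $\Delta_L(k)=0$, so Theorem 1 replaces the label set cardinality by $k$. This covers the 0–1 loss and evaluation against at most $k$ acceptable references with arbitrary partial credit. It also covers hierarchical losses that give credit only within top-level categories of size at most $k$.

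### 3.2 Metric Dependent Case

**Assumption 1.** *$\mathcal A=\mathcal Y$, and $L$ is a metric of diameter $1$.*

Let $\mathrm{ecc}(y)=\max_aL(a,y)$ and $\theta_L(k)=\max_y(\mathrm{ecc}(y)-L_k(y))_+$.

**Corollary 2.** *Under Assumption 1, $\theta_L(k)/2\le\Delta_L(k)\le\theta_L(k)$. Moreover, for $1\le n\le\frac12\lfloor d/3\rfloor\ln k$,*
$$\mathcal E_n(L,d)\ge\theta_L(k)/2-\sqrt2\,k^{-1/4}.$$

Thus a family of metrics admits a cardinality-free bound exactly when, for each $\epsilon>0$, the balls around $y$ of radius $\mathrm{ecc}(y)-\epsilon$ have uniformly bounded size.

Smaller balls govern fast rates. For $\alpha\ge1$, define
$$k_\alpha=\max_y\big|\{a:L(a,y)<\mathrm{ecc}(y)/\alpha\}\big|.$$

**Theorem 2.** *Under Assumption 1, let $\alpha\ge1$, $0<\beta<1$ and $n\ge d\ge3$.*

*1) Every $d$-learnable class has a learner such that, for all $P$,*
$$\mathbb ER(\hat h)\le(1+\beta)\alpha R^*+\frac{Cd}{\beta n}\ln\frac{2n}{d}\,\ln\frac{2nk_\alpha}{d}.$$

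*2) There is a $d$-learnable class such that every learner has, for some $P$,*
$$\mathbb ER(\hat h)\ge(1-\beta)\alpha R^*+c_\beta\min\Big\{1,\frac{d\ln(2k_\alpha)}{n}\Big\},$$
*where $c_\beta>0$ depends only on $\beta$.*

**Remark 2 [Sketch of Theorem 2.]** The fast rate in Theorem 2 of [12] multiplies a smooth surrogate risk by a constant. Here the benchmark is the task risk itself, and no margin or smoothness is assumed. The coefficient of $1/n$ is $d\ln(2k_\alpha)$, up to logarithms of $n/d$ and the slack $\beta$.

**Application 2.** Consider the normalized Hamming loss on $l$ variables with $V$ values each.

For $l=1$ it is the 0–1 loss, and $V$ is irrelevant. For $l\ge2$, a ball of radius $1/2$ contains at least $V^{\lfloor l/2\rfloor}$ outputs. Once $V^l$ exceeds a universal constant, Theorem 1 and Corollary 2 give sample complexity $\Theta(dl\ln V)$ at excess risk $1/8$. In particular, two variables joined by one pairwise factor already force a factor $\ln V$.

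For $1\le\alpha\le l/2$, put $r=\lceil l/\alpha\rceil-1$. The estimates $\max\{V,l/r\}^r\le k_\alpha\le(elV/r)^r$ give $\ln k_\alpha=\Theta((l/\alpha)\ln(\alpha V))$. Hence no fixed multiplier yields a cardinality-free bound for all Hamming losses.

### 3.3 Lipschitz Surrogate Dependent Case

**Assumption 2.** *The surrogate $\ell:\mathbb R^{\mathcal A}\times\mathcal Y\to[0,1]$ satisfies $|\ell(f,y)-\ell(f',y)|\le\mu\|f-f'\|_\infty$. Weights satisfy $\|w\|_2\le\Lambda$, where $\mu\Lambda\ge1$.*

No convexity or calibration is assumed. Taking the supremum over feature maps of any dimension, define
$$\mathcal V_n=\sup_\Psi\inf_{\hat h}\sup_P\Big[\mathbb ER(\hat h)-\inf_{\|w\|_2\le\Lambda}\mathbb E\,\ell(f_w(x),y)\Big].$$
Applied to empirical risk minimization, the margin bounds of [7, 12, 14] give upper bounds on this quantity.

**Definition 3 (Sunflower).** An *$(s,k)$-sunflower* consists of outputs $y_1,\dots,y_s$ and score vectors
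$$f_{t,j}=r_0\phi_0+r_1\phi_{t,j}\in\mathbb R^{\mathcal A},\qquad t\in[s],\ j\in[k],$$
where $r_0,r_1\ge0$ and
$$r_0^2+r_1^2\le\Lambda^2,\qquad\phi_0(a)^2+\sum_{t,j}\phi_{t,j}(a)^2\le1\quad\text{for all }a.\tag{2}$$
We call $r_0\phi_0$ its center and the vectors $r_1\phi_{t,j}$ its petals. Let $\Gamma(s,k)$ be the supremum, over all such sunflowers, of
$$\min_{a}\frac1s\sum_{t}L(a,y_t)-\frac1{sk}\sum_{t,j}\ell(f_{t,j},y_t).$$

Condition (2) says that only a few petals can appreciably change the score of any one prediction. The gap is positive when each output has many such perturbations, and their average surrogate loss beats every fixed prediction.

Let $\omega_L(s)\ge0$ be the minimax average regret over $s$ rounds in the following game. A player chooses $q_t$, observes $y_t$, pays $L(q_t,y_t)$, and competes with the best fixed prediction. Always $\omega_L(s)\le\sqrt{\ln|\mathcal A|/(2s)}$. For Hamming losses, $\omega_L(s)\le1/\sqrt s$ (Appendix C.1).

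**Theorem 3.** *Under Assumption 2, for every loss $L$ and all positive integers $s,k,n$,*
$$\Gamma(s,k)-\sqrt{\frac{s^{n+1}}k}\ \le\ \mathcal V_n\ \le\ \Gamma(s,k)+\omega_L(s)+13\Big(\frac{(\mu\Lambda)^4\ln(3nsk)}{n}\Big)^{1/6}.$$

**Corollary 3.** *Consider a family of pairs $(L,\ell)$ satisfying Assumption 2 with common $\mu,\Lambda$, and suppose $\sup_L\omega_L(s)\to0$. Then*
$$\lim_{n\to\infty}\ \sup_{(L,\ell)}\mathcal V_n=\sup_s\ \inf_k\ \sup_{(L,\ell)}\Gamma(s,k).$$
*In particular, a cardinality-free bound exists if and only if the right side is at most zero.*

**Remark 3 [Sketch of Theorem 3.]** Both sides contain the same gap at the same norm bound. Choose $s\ge2$ with $\omega_L(s)\le\epsilon$. Then $\mathcal V_n\ge\Gamma(s,k)-\epsilon$ while $n+1\le\ln(\epsilon^2k)/\ln s$. Conversely, $\mathcal V_n\le\Gamma(s,k)+2\epsilon$ once $n\ge\mathrm{poly}(\mu\Lambda/\epsilon)\ln(sk)$. Even for an arbitrary loss, $\ln s$ need only grow like $\ln\ln|\mathcal A|$.

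**Application 3.** We compare two types of surrogate. With $\mathcal A=\mathcal Y$ and $L(y,y)=0$, the additive and multiplicative margin losses of [7, 12] satisfy
$$\ell(f,y)\ge L(a,y)\quad\text{whenever }f(a)\ge f(y).\tag{3}$$
The structured ramp loss, whose consistency was established in [13], is
$$\ell^{\rm ramp}(f,y)=\max_a[f(a)+L(a,y)]-\max_af(a).$$

**Corollary 4.** *1) Under Assumption 2 and (3), $\Gamma(s,k)\le\mu\Lambda\sqrt{2/k}$.*

*2) Fix $\Lambda\ge3$ and any family $\mathcal L$ of losses. The ramp loss admits a cardinality-free bound on $\mathcal V_n$ if and only if $\sup_{L\in\mathcal L}\Delta_L(k)\to0$.*

For Hamming losses, the label set cardinality can therefore be removed against the margin benchmarks of [12]. No learner can remove it against the ramp benchmark.

## 4 Conclusion

The clipping gap determines which task losses admit cardinality-free excess risk bounds. Ball volumes determine the fast rates for metrics. Under the assumptions of Corollary 3, sunflowers determine which surrogates admit cardinality-free bounds.

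We have not found the optimal dependence on $\epsilon$ for each loss in Theorem 1, and we do not claim that the exponent $1/6$ in Theorem 3 is optimal. Efficient learners and a joint characterization in terms of the loss and a prescribed factor graph are not addressed here.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Learning a clipped loss

**Lemma 1.** *Let $0\le G(a,y)\le u(y)\le1$, and suppose that for each $y$ at most $k$ predictions satisfy $G(a,y)<u(y)$. Set $G(\star,y)=u(y)$, and let $R_G$ be the risk under $G$. For a $d$-learnable class, $n\ge d$ and an integer $T\ge1$, some learner satisfies, for all $P$ and $0<\lambda\le1$,*
$$\mathbb ER_G(\hat g)\le(1+\lambda)\inf_{h\in\mathcal H}R_G(h)+2e^{-T/18}+\frac{3dT}{\lambda n}\ln\frac{2enk}{d}.$$

*Proof.* For each $y$, fix a list $a_1(y),\dots,a_k(y)$ containing all predictions with $G(a,y)<u(y)$.

A *code* $z$ is a $T$-tuple of size-$d$ multisets from $[n]\times[k]$. The pair $(i,j)$ represents the labeled input $(x_i,a_j(y_i))$. Let $g_z$ be the plurality vote of the $T$ predictors that $\mathsf W$ returns on these multisets. The number of codes is at most
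$$Z=\binom{nk+d-1}{d}^T\le(2enk/d)^{dT}.$$
Let $\hat g$ minimize the empirical risk $\hat R_G(g_z)$ over codes.

Fix $h\in\mathcal H$ and let $I=\{i:G(h(x_i),y_i)<u(y_i)\}$. Every pair $(x_i,h(x_i))$ with $i\in I$ can be represented. If $I$ is nonempty, Definition 1 and the minimax theorem give a distribution over multisets of these pairs under which $\mathsf W$ errs on each $i\in I$ with probability at most $1/3$.

Draw $T$ such multisets independently. By Hoeffding's inequality, their vote errs on each $i\in I$ with probability at most $e^{-T/18}$. Outside $I$, the hypothesis $h$ already pays the maximum $u(y_i)$. Consequently,
$$\hat R_G(\hat g)\le\hat R_G(h)+e^{-T/18}.\tag{4}$$

Put $\lambda'=\lambda/(1+\lambda)\le1-e^{-\lambda}$. Every random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-\lambda X}\le e^{-\lambda'\mathbb EX}$. A fixed code uses at most $dT$ examples. Conditioning on them and applying this inequality to the others gives
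$$\mathbb E\exp\big(\lambda'(nR_G(g_z)-dT)-\lambda n\hat R_G(g_z)\big)\le1.$$
Summing over codes and applying Jensen's inequality yields
$$\mathbb ER_G(\hat g)\le(1+\lambda)\mathbb E\hat R_G(\hat g)+\frac{(1+\lambda)\ln Z}{\lambda n}+\frac{dT}{n}.$$
Substituting (4) completes the proof. □

### A.2 Hard distributions

Fix outputs $y_1,\dots,y_s$ with empirical distribution $\hat\pi$, and integers $D,M\ge1$. Inputs are pairs $(b,\tau)\in[D]\times[s]^M$, together with an extra point $x_0$. We call $b$ the block.

For $J\in[M]^D$ and $p\in(0,1]$, define $P_J$ as follows. With probability $p$, the input $(b,\tau)$ is uniform and the output is $y_{\tau(J_b)}$. Otherwise the example is a fixed pair $(x_0,y_0)$.

**Lemma 2.** *If $J$ is uniform, every learner trained and tested on $P_J$ satisfies*
$$\mathbb ER(\hat h)\ge p\Big(B(\hat\pi)-\mathbb E\min\big\{1,\sqrt{s^{N+1}/M}\big\}\Big),\qquad N\sim\mathrm{Bin}(n,p/D).$$

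*Proof.* Condition on the test block $b$, and let $N$ count the training examples in that block. Reveal the index $\tau(J_b)$ of each of their outputs. Given the data, $J_b$ is uniform on the set $F\subseteq[M]$ of coordinates consistent with these indices. Given $N$, we have $|F|-1\sim\mathrm{Bin}(M-1,s^{-N})$, so $\mathbb E[1/|F|\mid N]\le s^N/M$.

Given also the test input $(b,\tau)$, the law of $\tau(J_b)$ is the empirical distribution of $(\tau(j))_{j\in F}$. These entries are independent and uniform on $[s]$. Averaging over $\tau$, the total variation distance of this law from uniform is at most $\sqrt{s/|F|}$.

Every prediction has conditional loss at least $B(\hat\pi)$ minus this distance. Jensen's inequality finishes the proof, since the loss at $x_0$ is nonnegative. □

**Lemma 3.** *Let $a_0$ and $a_{t,j}$, for $t\in[s]$ and $j\in[M]$, be predictions. Suppose the $a_{t,j}$ that differ from $a_0$ are pairwise distinct. Define*
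$$h_J(b,\tau)=a_{\tau(J_b),J_b},\qquad h_J(x_0)=a_0.$$
*The class $\{h_J\}$ is $d$-learnable for all $d\ge3D$. It is contained in a linear class with $2D+1$ parameters, and in one with margin $1$ and norm bound $\sqrt{4D+1}$. The same holds for the class of all maps $[D]\to\mathcal A$, extended by a fixed value at $x_0$.*

*Proof.* Any label other than $a_0$ in block $b$ reveals $J_b$. Predict accordingly if such a label has been seen, and predict $a_0$ otherwise. There is at most one leave-one-out error per block. By exchangeability, the expected error is at most $D/(d+1)$.

Take distinct unit vectors $v_1,\dots,v_M\in\mathbb R^2$. Choose $\kappa\in(0,1)$ larger than $\langle v_i,v_j\rangle$ for all $i\ne j$, and set $w_J=(\kappa,v_{J_1},\dots,v_{J_D})$. Define the features as follows.

- At every input, $a_0$ has the first basis vector as its feature.
- At $(b,\tau)$, each $a_{\tau(j),j}\ne a_0$ has feature $v_j$, placed in block $b$.
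- All other features are zero.

The unique maximizer is $h_J$. For the margin version, use orthonormal $v_j\in\mathbb R^M$, take $\kappa=1/2$, and double $w_J$.

For the class of all maps, memorization makes at most $D$ leave-one-out errors. The same embeddings work with one vector $v_a$ per prediction and the first basis vector reserved for $x_0$. □

### A.3 Proof of Theorem 1

*Upper bound.* Apply Lemma 1 with $G=\min\{L,L_k\}$, $u=L_k$, $\lambda=\epsilon/3$ and $T=\lceil18\ln(6/\epsilon)\rceil$. At input $x$, predict from $q_{\hat g(x)}$. Since $R_G(h)\le R(h)\le1$, inequality (1) gives
$$\mathbb ER(\hat h)-R^*\le\Delta_L(k)+\frac{2\epsilon}3+\frac{9dT}{\epsilon n}\ln\frac{2enk}d.$$
With $A=27T/\epsilon^2$, the last term is at most $\epsilon/3$ whenever $n/d\ge2A\ln(4Ak)$. The assumed sample size ensures this.

*Lower bound.* We may assume $\Delta_L(k)>0$, so $k<|\mathcal A|$. Set
$$s=\lceil\epsilon^{-1}\ln k\rceil,\qquad m=\Big\lfloor\frac{\ln k}{8\ln s}\Big\rfloor,\qquad M=\lfloor k/s\rfloor.$$
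For large $C$, the hypothesis on $k$ gives $\ln s\le3\sqrt{\ln k}$, and hence $m\ge3\ln(2/\epsilon)$. For small $c$, the hypothesis on $n$ gives $n\le Dm/4$.

Let $(a_0,\pi)$ attain $\Delta_L(k)$. Let $\hat\pi$ be the empirical distribution of $s$ independent draws from $\pi$, and put $g=B(\pi)-\mathbb EB(\hat\pi)$. We give two constructions.

First, take the class of all maps $[D]\to\mathcal A$. Independently for each block, draw a hidden list of $s$ outputs from $\pi$. An example consists of a uniform block and a uniform entry of its list. The expected optimal risk is $\mathbb EB(\hat\pi)$. With probability at least $1-n/(Ds)$, the test entry was not sampled in training. Its output then has law $\pi$ independently of the data. Thus
$$\mathcal E_n\ge g-\frac n{Ds}\ge g-\epsilon.\tag{5}$$

Second, by averaging, fix a realization $y_1,\dots,y_s$ such that
$$B(\hat\pi)-\frac1s\sum_t\min\{L(a_0,y_t),L_k(y_t)\}\ge\Delta_L(k)-g.$$
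For each $t$, at least $k$ predictions other than $a_0$ have loss at most $L_k(y_t)$. Since $sM\le k$, we can greedily choose pairwise distinct $a_{t,j}$ among them. Whenever $L(a_0,y_t)\le L_k(y_t)$, replace all $a_{t,j}$ for that $t$ by $a_0$. With $p=1$, the hypothesis $h_J$ of Lemma 3 has risk at most $\frac1s\sum_t\min\{L(a_0,y_t),L_k(y_t)\}$ under $P_J$.

In Lemma 2, Markov's inequality gives $\Pr(N>m)\le e^{n/D}2^{-m}\le\epsilon/2$. If $N\le m$, then, using $k\ge s^{8m}\ge\epsilon^{-8}$,
$$\frac{s^{N+1}}M\le\frac{2s^{m+2}}k\le2k^{-1/2}\le\frac{\epsilon^2}4.$$
Therefore
$$\mathcal E_n\ge\Delta_L(k)-g-\epsilon.\tag{6}$$
The larger of (5) and (6) is at least $\Delta_L(k)/2-\epsilon$. Lemma 3 embeds both classes in the stated linear classes, and enlarging a class can only decrease $R^*$. □

### A.4 Proof of Corollary 1

The upper bound in Theorem 1 shows that 1 implies 2. Statement 3 is a special case of 2.

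If 1 fails, monotonicity gives $\gamma\in(0,1]$ such that, for every $k$, some $L\in\mathcal L$ has $\Delta_L(k)\ge\gamma$. Given $n$, apply the lower bound with $d=3$, $\epsilon=\gamma/4$ and sufficiently large $k$. Some three-parameter class has minimax excess risk at least $\gamma/4$, so 3 fails. □

**Remark 4 [Sketch of proof techniques.]** Lemma 1 adapts the compression-by-voting argument of [10]. Clipping allows each stored prediction to be described by $\log k$ bits. The identifying labels and linear embeddings of Lemma 3 are modeled on the Cantor classes of [8, 9]. Here the loss lets the observed output conceal the identifying label, so the obstruction applies to every learner.

## B Proof of Corollary 2 and Theorem 2

**Lemma 4.** *Under Assumption 1, suppose that $M\ge2$ predictions lie within distance $r<\mathrm{ecc}(y)$ of $y$. Let $D=\lfloor d/3\rfloor\ge1$ and $p=\min\{1,D\ln M/(2n)\}$. There is a $d$-learnable class such that every learner has, for some $P$,*
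$$R^*\le pr/2,\qquad\mathbb ER(\hat h)\ge p\big(\mathrm{ecc}(y)/2-\sqrt2M^{-1/4}\big).$$

*Proof.* Let $y'$ be farthest from $y$. In Lemmas 2 and 3, take $s=2$, $y_1=y$ and $y_2=y_0=a_0=a_{2,j}=y'$. Let the $a_{1,j}$ be the $M$ nearby predictions. Then $R(h_J)\le pr/2$ under every $P_J$. The triangle inequality gives $B(\hat\pi)\ge\mathrm{ecc}(y)/2$. Finally, $\mathbb E2^N\le e^{np/D}\le\sqrt M$, so $\mathbb E\sqrt{2^{N+1}/M}\le\sqrt2M^{-1/4}$. □

*Proof of Corollary 2.* Clipping decreases each entry of $L$ by at most $\theta_L(k)$, so $\Delta_L(k)\le\theta_L(k)$. For the other claims, assume $\theta_L(k)>0$, let $y$ attain it, and let $y'$ be farthest from $y$. Taking $a=y'$ and $\pi$ uniform on $\{y,y'\}$ gives $\Delta_L(k)\ge\theta_L(k)/2$. The risk bound is Lemma 4 with $M=k$, $r=L_k(y)$ and $p=1$. □

*Proof of Theorem 2.* For the upper bound, set $u=\mathrm{ecc}$ and $G=\min\{\alpha L,u\}$. Then $L\le G$ on $\mathcal A$, and $G\le\alpha L$ on $\mathcal A\cup\{\star\}$. Each output has at most $k_\alpha$ predictions with $G<u$. Apply Lemma 1 with $\lambda=\beta$ and $T=\lceil18\ln(2n/d)\rceil$.

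For the lower bound, first suppose $k_\alpha\ge(12/\beta)^4$. Apply Lemma 4 to an output attaining $k_\alpha$, with $M=k_\alpha$ and a suitable $r<\mathrm{ecc}(y)/\alpha$. The triangle inequality gives $\mathrm{ecc}(y)\ge1/2$, so
$$\mathbb ER(\hat h)-(1-\beta)\alpha R^*\ge p\big(\beta/4-\sqrt2k_\alpha^{-1/4}\big)\ge p\beta/8.$$

Otherwise $\ln(2k_\alpha)$ is bounded in terms of $\beta$. Spread mass $p=\min\{1,D/(2n)\}$ evenly over $D$ inputs, and place the rest on $x_0$ with its fixed label. Label the $D$ inputs by independent fair choices between two outputs at distance $1$. For the class of all maps in Lemma 3, $R^*=0$. Each input is unseen with probability at least $1/2$, and then costs at least $1/2$ in expectation. Hence $\mathbb ER(\hat h)\ge p/4$ for some labeling. □

## C Proof of Theorem 3

### C.1 Preliminaries

We use two standard regret bounds.

- Exponential weights with $Z$ experts and losses in $[0,1]$ has regret at most $\sqrt{(n/2)\ln Z}$ over $n$ rounds [5, Theorem 2.2].
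- Online gradient descent on a probability simplex, started at its center with a tuned fixed step size, has regret at most $H\sqrt n$ for linear losses with gradients of Euclidean norm at most $H$ [16].

The first gives the general bound on $\omega_L$. Applying the second to each variable gives $\omega_L(s)\le1/\sqrt s$ for Hamming losses.

We can also apply the second to the vectors $\min\{L(\cdot,y),L_k(y)\}-L_k(y)$, which have norm at most $\sqrt k$. Replacing each prediction $a$ by $q_a$ from (1) gives
$$\omega_L(s)\le\Delta_L(k)+\sqrt{k/s}.\tag{7}$$

### C.2 From nearly orthogonal vectors to sunflowers

Fix $0<\eta\le\Lambda$ and an input $x$.

**Lemma 5.** *Suppose $\|u_0\|\le\Lambda$, $\|u_0+u_i\|\le\Lambda$ for $i\in[m]$, and $|\langle u_i,u_j\rangle|\le\eta^2$ for $0\le i<j\le m$. Then there are $r_0,r_1\ge0$ and $\phi_0,\dots,\phi_m\in\mathbb R^{\mathcal A}$ such that $r_0^2+r_1^2\le\Lambda^2$, $\sum_{i=0}^m\phi_i(a)^2\le1$ for all $a$, and*
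$$\|r_0\phi_0+r_1\phi_i-f_{u_0+u_i}(x)\|_\infty\le3\eta\qquad(i\in[m]).$$

*Proof.* Put $\bar\Lambda=(\Lambda^2+2\eta^2)^{1/2}$, $\sigma_0=\|u_0\|$, and $\sigma_i=(\bar\Lambda^2-\sigma_0^2)^{1/2}$ for $i\ge1$. The hypotheses give $\|u_i\|\le\sigma_i$.

Fix $a$. Let $z_i=\langle u_i,\Psi(x,a)\rangle$ and $\tilde z_i=\mathrm{sign}(z_i)(|z_i|-\eta)_+$. With the convention $0/0=0$, set
$$\phi_i(a)=\frac{\tilde z_i}{\sigma_i},\qquad\xi_i=\frac{\tilde z_i}{\sigma_i^2},\qquad Q=\sum_i\phi_i(a)^2,\qquad A=\sum_i|\xi_i|.$$
Then $\sum_i\xi_iz_i=Q+\eta A$. Since $\|\Psi(x,a)\|\le1$,
$$(Q+\eta A)^2\le\Big\|\sum_i\xi_iu_i\Big\|^2\le Q+\eta^2A^2.$$
It follows that $Q\le1$.

Take $r_0=\sigma_0\Lambda/\bar\Lambda$ and $r_1=\sigma_1\Lambda/\bar\Lambda$. Thresholding changes $z_0+z_i$ by at most $2\eta$. By Cauchy–Schwarz, $|\tilde z_0+\tilde z_i|\le\bar\Lambda$. Rescaling therefore changes it by at most $\bar\Lambda-\Lambda\le\eta^2/\Lambda\le\eta$. □

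### C.3 Prediction or progress

Put $\gamma=\Gamma(s,k)+\omega_L(s)+3\mu\eta$.

**Lemma 6.** *For every $v$ with $\|v\|\le\Lambda$ and every input $x$, there are a distribution $q$ on $\mathcal A$ and lists $U_y$, $y\in\mathcal Y$, with the following properties. Each list contains at most $sk$ vectors, all of norm at most $2\Lambda$. For every $\|w\|\le\Lambda$ and every $y$, at least one of the following holds:*

*(a) $L(q,y)\le\ell(f_w(x),y)+\gamma$;*

*(b) $|\langle w-v,u\rangle|>\eta^2$ for some $u\in U_y$.*

*Proof.* Simulate an $s$-round strategy with average regret $\omega_L(s)$. Maintain a list $U$, initially $(v)$. In round $t$ the strategy proposes $q_t$. Call a vector $u$ *improving for $y$* if
$$\|v+u\|\le\Lambda,\qquad\ell(f_{v+u}(x),y)<L(q_t,y)-\gamma.$$
For each $y$, greedily build a sequence of improving vectors, with repetitions allowed. Each new vector must have inner product at most $\eta^2$ in absolute value with every member of $U$ and with all its predecessors. Stop at length $k$, or when no extension exists.

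If every sequence has length less than $k$, return $q=q_t$, and let $U_y$ be $U$ followed by the sequence for $y$. Its length is at most $1+(s-1)k+(k-1)=sk$. If both (a) and (b) failed, then $w-v$ would extend that sequence. The conclusion therefore holds.

Otherwise, choose an output $y_t$ whose sequence $u_{t,1},\dots,u_{t,k}$ has length $k$. Append this sequence to $U$ and give $y_t$ to the strategy.

Suppose all $s$ rounds are completed in this way. Lemma 5, applied to $U$, yields a sunflower with $\|f_{t,j}-f_{v+u_{t,j}}(x)\|_\infty\le3\eta$. The regret guarantee and Assumption 2 give
$$\min_a\frac1s\sum_tL(a,y_t)\ge\frac1s\sum_tL(q_t,y_t)-\omega_L(s)>\frac1{sk}\sum_{t,j}\ell(f_{t,j},y_t)+\Gamma(s,k).$$
This contradicts the definition of $\Gamma(s,k)$. Hence the procedure returns in some round. □

### C.4 Proof of Theorem 3

*Upper bound.* Let $\zeta=((\mu\Lambda)^4\ln(3nsk)/n)^{1/6}$. Since $\mathcal V_n\le1$ and $\Gamma\ge-1$, we may assume $\zeta\le1$. Set $\eta=\zeta/\mu\le\Lambda$ and $T=\lfloor4\Lambda^4/\eta^4\rfloor$. Fix the objects of Lemma 6 for every $(v,x)$, padding each list with zero vectors to length $sk$.

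A *script* selects at most $T$ of the $n$ rounds, and specifies a sign and an index in $[sk]$ for each. There are at most $(3nsk)^T$ scripts.

Each script defines an expert, which starts from $v=0$. In round $i$, it predicts with the distribution $q$ for $(v,x_i)$. If the round is selected, it then takes the specified $u\in U_{y_i}$ and updates
$$v\leftarrow\Pi\Big(v\pm\frac{\eta^2}{4\Lambda^2}u\Big),$$
where $\Pi$ is the projection onto the ball of radius $\Lambda$.

Fix the sample and a comparator $w$. Update exactly when (a) fails, using a vector supplied by (b) and the sign of $\langle w-v,u\rangle$. Each update decreases $\|w-v\|^2$ by at least
$$\frac{2\eta^4}{4\Lambda^2}-\frac{\eta^4}{16\Lambda^4}\cdot4\Lambda^2=\frac{\eta^4}{4\Lambda^2}.$$
There are thus at most $T$ updates, so these choices form a script. Inequality (a) holds in all other rounds, and it never fails by more than $2$. The total loss of this expert is at most
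$$\sum_{i=1}^n\ell(f_w(x_i),y_i)+n\gamma+2T.$$

Run exponential weights over all scripts, and return its prediction rule from a uniformly random round. The expected risk of this predictor equals the expected average online loss. Since $T\ln(3nsk)/n\le4\zeta^2$,
$$\mathcal V_n\le\gamma+\frac{2T}n+\sqrt{\frac{T\ln(3nsk)}{2n}}\le\Gamma(s,k)+\omega_L(s)+3\zeta+8\zeta^2+\sqrt2\zeta.$$
The last three terms sum to at most $13\zeta$.

*Lower bound.* Given a sunflower, use Lemma 2 with its outputs, $D=p=1$ and $M=k$. For orthonormal $e_0,\dots,e_k$, define
$$\Psi(\tau,a)=\phi_0(a)e_0+\sum_{j=1}^k\phi_{\tau(j),j}(a)e_j,\qquad w_J=r_0e_0+r_1e_J.$$
By (2), $\|\Psi\|\le1$ and $\|w_J\|\le\Lambda$. Also $f_{w_J}(\tau)=f_{\tau(J),J}$. Averaged over $J$, the surrogate risk of $w_J$ under $P_J$ is $\frac1{sk}\sum_{t,j}\ell(f_{t,j},y_t)$. Every learner has average task risk at least $B(\hat\pi)-\sqrt{s^{n+1}/k}$. Subtract and take the supremum over sunflowers. □

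**Remark 5 [Sketch of proof techniques.]** The update is a perceptron step, and representing update schedules by experts follows [3]. Orthogonal directions were used in [15] to defeat uniform convergence. The new step is Lemma 6: in the absence of a sunflower with a large gap, every costly prediction reveals a short list containing a direction of progress.

## D Proof of Corollaries 3 and 4

*Proof of Corollary 3.* Take suprema over the family in Theorem 3. In the lower bound, fix $n,s$ and let $k\to\infty$. This shows that $\sup\mathcal V_n\ge\inf_k\sup\Gamma(s,k)$ for all $n,s$. In the upper bound, first let $n\to\infty$, then take the infimum over $k$, and finally let $s\to\infty$. □

*Proof of Corollary 4.* Fix a sunflower, and let $a_0$ maximize its center. For a set $F_t\subseteq\mathcal A$, obtain $f'_{t,j}$ from $f_{t,j}$ by setting the petal to zero on $F_t$. Condition (2) and Cauchy–Schwarz give
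$$\frac1k\sum_j\|f_{t,j}-f'_{t,j}\|_\infty\le\Lambda\sqrt{|F_t|/k}.\tag{8}$$

For part 1, take $F_t=\{a_0,y_t\}$. Then $f'_{t,j}(a_0)\ge f'_{t,j}(y_t)$, so (3) gives $\ell(f'_{t,j},y_t)\ge L(a_0,y_t)$. The claim follows from (8).

For part 2, the ramp loss lies in $[0,1]$, is $2$-Lipschitz, and is at least the task loss of every score maximizer. Fix $k_0$ and take
$$F_t=\{a_0\}\cup\{a:L(a,y_t)<L_{k_0}(y_t)\}.$$
If a maximizer of $f'_{t,j}$ lies in $F_t$, then $a_0$ is also a maximizer. Otherwise, every maximizer has loss at least $L_{k_0}(y_t)$. In both cases,
$$\ell^{\rm ramp}(f'_{t,j},y_t)\ge\min\{L(a_0,y_t),L_{k_0}(y_t)\}.$$
By (8), $\Gamma(s,k)\le\Delta_L(k_0)+2\Lambda\sqrt{(k_0+1)/k}$. If the clipping gaps vanish uniformly, (7) and Corollary 3 give a cardinality-free bound.

Conversely, the ramp loss equals the task loss whenever the top score leads by at least $1$. By Lemma 3, the hard classes used in Appendix A.4 are realized with margin $1$ and norm at most $\sqrt5\le\Lambda$. If the clipping gaps do not vanish uniformly, the argument there keeps $\sup_L\mathcal V_n$ above a positive constant for every $n$. □
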